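# Shadow channels and confined displacement noise in continuous variable quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average effect of taking a continuous variable classical shadow is a random phase-space displacement whose density equals its own Fourier transform. We ask which displacement noises arise in this way, and whether such a noise can be confined to a finite region. We show that shadow channels are exactly the self-dual displacement channels that break entanglement, and that self-duality alone does not suffice. We then prove that confined noise, however strong, always leaves a positive quantum communication rate. Among noises supported in a ball of radius $R$, the smallest two-way capacity is $e^{-(1+o(1))R^2/2}$, and the truncated noise of the heterodyne shadow attains this exponent. Noise confined to an arbitrary set of $V$ Planck cells leaves two-way capacity at least $e^{-AV}$, with $A$ universal; for one mode this is optimal up to $A$. For bounded noise no feedback is needed: an explicit code turns every displacement of size at most $R$ into one and the same qubit dephasing channel, whose capacity is positive for every $R$.

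## I. Introduction

A classical shadow [2] is obtained by measuring a state in a random basis and recording the result. Preparing the recorded state again defines a channel $\mathcal M$, which the protocol inverts in classical post-processing. Becker, Datta, Lami and Rouzé [1] computed this channel for randomised Gaussian measurements on $m$ bosonic modes. They found that it is a random displacement,
$$
\mathcal N_p(\rho):=\int p(dx)\,D(x)\rho D(x)^\dagger, \tag{1}
$$
with density
$$
f_{\mu,T}(x)=\int d\mu(S)\,e^{-\frac12\|TSx\|^2}.
$$
Here $T$ is a fixed symplectic matrix and $\mu$ is a distribution on symplectic matrices. They also proved that this density coincides with its Fourier transform. For heterodyne detection it is $f_{\rm het}(x)=e^{-\|x\|^2/2}$.

All these densities have tails reaching to infinity. It is natural to ask whether a better measurement could displace the state by a bounded amount only, or at least keep the displacement in a region of finite volume. More generally, which noises $p$ can come from a shadow, and what distinguishes the others?

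The obstruction we find is operational. A shadow is classical, so its channel cannot carry quantum information. We show that every confined noise does carry quantum information, and we determine how little it can carry.

*Related works:* Gaussian displacement noise is well understood. With variance $\xi$ per quadrature, it breaks entanglement exactly when $\xi\ge1$ [3], and it is distillable otherwise [4]. Its unassisted quantum capacity vanishes for $\xi\geq 1/2$ and was recently shown to be positive for $\xi<1/2$ [5]. For general noise, the hashing bound and GKP codes [6] give positive rates when the noise is weak enough. We know of no earlier result giving a positive rate for all noises in a region of arbitrary size.

Several uncertainty principles bear on the weaker property of not being entanglement breaking, once Theorem 1 below is available. Spectrograms of pure states cannot have support of finite measure [7]. Wigner functions of states obey Hardy's principle [8] and a sharp concentration bound on balls [9]. These statements do not give distillability, still less a rate. Theorem 1(d) shows that the distinction matters for displacement noise.

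The states in Theorem 1(b) are the mixtures of beam-splitter states of Van Herstraeten and Cerf [10], who showed that these do not exhaust the Wigner-positive states. A related correspondence between these two classes and separability and PPT bounds appears in [11]. Theorem 1(a) is a form of the positivity criterion for linear bosonic channels [12], and we claim no novelty for it. Gaussian channels that are PPT but not entanglement breaking are known on two modes [13].

Our proof of Theorem 3 borrows the periodisation method of Benedicks and Nazarov [14], [15]. The use of randomised encodings against unknown noise goes back to the theory of arbitrarily varying channels [16]. The constant in Theorem 4 is familiar from Dolph–Chebyshev windows and from Logan's work on high-pass signals [17].

### A. Shadow channels

We write $\mathrm dx:=d^{2m}x/(2\pi)^m$, and all densities and volumes $|K|$ refer to this measure. Thus $|K|$ counts Planck cells. The Fourier transform is
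$$
\widetilde f(u):=\int f(x)\,e^{ix^\intercal\Omega u}\,\mathrm dx,
$$
and $f$ is *self-dual* if $\widetilde f=f$.

A *shadow protocol* draws a random unit vector $\psi$, performs the measurement $\{D(y)|\psi\rangle\langle\psi|D(y)^\dagger\,\mathrm dy\}$, and prepares $D(y)\psi$ on outcome $y$. The resulting channel is a *shadow channel*. The protocols of [1] are those in which $\psi$ is Gaussian; we allow any $\psi$.

We denote by $Q$ the quantum capacity, and by $Q_2$ the quantum capacity assisted by two-way classical communication. No energy constraint is imposed. Every shadow channel has $Q=Q_2=0$.

## II. Main results

### A. Shadow channels among displacement channels

**Theorem 1 (Characterisation of shadow channels).** *Let $p$ be a probability measure on $\mathbb R^{2m}$.*

*(a) $\mathcal N_p$ is PPT if and only if $p$ has density $\pi^mW_\sigma(x/\sqrt2)$, where $W_\sigma$ is the Wigner function of a state $\sigma$.*

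*(b) $\mathcal N_p$ is entanglement breaking if and only if $p$ has density $\mathbb E|\langle\phi|D(x)|\psi\rangle|^2$ for some random pair of unit vectors $(\psi,\phi)$.*

*(c) $\mathcal N_p$ is a shadow channel if and only if it is entanglement breaking and $p$ has a self-dual density.*

*(d) Let $m=1$, let $0<\varepsilon\le1/11$, and let $L_4$ be the fourth Laguerre polynomial. Then*
$$
f_\varepsilon(x)=\big(1-\varepsilon+\varepsilon L_4(\|x\|^2)\big)e^{-\|x\|^2/2}
$$
*is a self-dual probability density whose channel is PPT but not entanglement breaking.*

*(e) If $p$ has a density $f(x)=o\big(\|x\|^2e^{-\|x\|^2/2}\big)$ as $\|x\|\to\infty$, then either $f=f_{\rm het}$ or $Q_2(\mathcal N_p)>0$.*

### B. Noise confined to a ball

Part (e) suggests that the heterodyne shadow has the most concentrated noise compatible with zero capacity. The next theorem makes this quantitative, with the exact exponent.

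**Theorem 2 (The worst noise in a ball).** *There is a universal constant $A$ such that, for all $m$ and all $R\ge2$,*
$$
p(\|x\|>R)\le e^{-\frac{R^2}2-AR\sqrt{\ln R}}
\quad\Longrightarrow\quad
Q_2(\mathcal N_p)\ge e^{-\frac{R^2}2-AR\sqrt{\ln R}} .
$$
*Conversely, for every $R>0$, the heterodyne noise conditioned on $\|x\|\le R$ satisfies*
$$
Q_2\le-\log_2\Big(1-e^{-R^2/2}\sum_{j<m}\frac{(R^2/2)^j}{j!}\Big). \tag{2}
$$
*Hence, for fixed $m$, the infimum of $Q_2$ over noises supported in the ball is $e^{-(1+o(1))R^2/2}$.*

### C. Noise confined to a finite volume

The region need not be bounded, and it need not have any regularity.

**Theorem 3 (Finite volume).** *There is a universal constant $A$ such that, for all $m$, all $V\ge1$ and all Borel sets $K\subset\mathbb R^{2m}$ with $|K|\le V$,*
$$
p(K^c)\le e^{-AV}\quad\Longrightarrow\quad Q_2(\mathcal N_p)\ge e^{-AV}.
$$

For one mode, (2) with $R^2=2V$ gives a noise supported on volume $V$ with $Q_2\le3e^{-V}$. The worst two-way capacity at volume $V$ is therefore $e^{-\Theta(V)}$.

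### D. Communication without feedback

**Theorem 4 (One code for all bounded displacements).** *Let $R>0$, $\ell>2R$ and $\gamma=1/\cosh(R\ell)$. There are an encoding channel $\mathcal E$ from a qubit to one mode, and a decoding channel $\mathcal R$, such that for every $x\in[-R,R]^2$,*
$$
\mathcal R\big(D(x)\,\mathcal E(\rho)\,D(x)^\dagger\big)=\tfrac{1+\gamma}2\,\rho+\tfrac{1-\gamma}2\,\sigma_z\rho\,\sigma_z . \tag{3}
$$
*Consequently, there are $n$-mode codes of rate $\frac12e^{-4R^2}$ whose error tends to zero as $n\to\infty$, uniformly over all displacements in $[-R,R]^{2n}$. In particular, $Q(\mathcal N_p)\ge\frac12e^{-4R^2}$ for every $p$ supported in $[-R,R]^2$.*

The displacements may be unknown, arbitrarily correlated, or chosen by an adversary who knows the code. No shared randomness is used. By comparison, the square GKP code corrects shifts smaller than $\sqrt\pi/2$, and Gaussian noise of variance $1/2$ already makes unassisted communication impossible. Together with (2), Theorem 4 shows that the worst unassisted capacity is $e^{-\Theta(R^2)}$.

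## III. Notation and basic notions

### A. Continuous variable systems

We follow the conventions of [1]. On one mode, $x=(q,k)$ and $D(x)=e^{ikX-iqP}$ translates wave functions by $q$. The Weyl relations give
$$
D(-s)D(x)D(s)=e^{is^\intercal\Omega x}D(x). \tag{4}
$$
The characteristic function is $\chi_\rho(u)=\operatorname{Tr}[\rho D(u)]$. If $p$ has density $f$, then $\mathcal N_p$ multiplies characteristic functions by $\widetilde f$.

Let $\Pi_y:=D(y)(-1)^ND(-y)$ be the displaced parity, where $N$ is the number operator. The Wigner function is $W_\sigma(y)=\pi^{-m}\operatorname{Tr}[\sigma\Pi_y]$.

### B. Capacities and distillation

Adding noise cannot increase $Q_2$, and neither can discarding modes. Conjugating the channel by a symplectic unitary changes $p$ by the corresponding linear map and leaves $Q_2$ unchanged. PPT channels have $Q_2=0$, whereas every two-qubit state that is not PPT is distillable [18].

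We use the following consequence of the recurrence and hashing protocols [19], proved in Appendix A.

**Lemma 5.** *A two-qubit state with Bell fidelity at least $\frac12+\epsilon$ has distillable entanglement at least $\epsilon^{15}/28$.*

### C. Lattices and trigonometric polynomials

A *symplectic lattice* is $\Lambda=S\sqrt{2\pi}\,\mathbb Z^{2m}$ with $S$ symplectic. The torus $\mathbb T=\mathbb R^{2m}/\Lambda$ has volume one, and its characters are $s\mapsto e^{is^\intercal\Omega\lambda}$ for $\lambda\in\Lambda$.

The Zak transform is a unitary $Z$ from the $m$-mode space onto $L^2(\mathbb T)$ that satisfies
$$
|ZD(x)\psi|(u)=|Z\psi|(u-x). \tag{5}
$$
Measuring $u$ is the GKP syndrome measurement [6].

The symplectic mean value theorem [20] states that there is a probability measure on symplectic lattices such that, for every Borel function $g\ge0$,
$$
\mathbb E\sum_{\lambda\in\Lambda\setminus\{0\}}g(\lambda)=\int g(x)\,\mathrm dx. \tag{6}
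$$

Finally, we need Nazarov's complete version of Turán's lemma [21]. It provides a universal constant $A_0$ with the following property. If $g$ is a trigonometric polynomial on the circle with at most $n$ nonzero terms, and $E$ has normalised measure $|E|\ge1/3$, then
$$
\|g\|_{L^2(\text{circle})}\le e^{A_0n(1-|E|)}\|g\|_{L^2(E)}. \tag{7}
$$
In Appendix B we deduce the following form.

**Lemma 6.** *There is a universal constant $A_1$ such that, on a torus of any dimension, every trigonometric polynomial $g$ with at most $n$ terms and every set $B$ with $|B|\le1/3$ satisfy*
$$
\int_{B^c}|g|^2\ge\tfrac12e^{-A_1n|B|}\int|g|^2 .
$$

## IV. Characterisation of shadow channels

On two copies of the system, let $+$ and $-$ label the modes whose quadratures are $(R_2\pm R_1)/\sqrt2$, where $R_1,R_2$ are the quadrature vectors of the two copies. The swap is $\mathbb F=I_+\otimes(-1)^{N_-}$. Therefore
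$$
\mathbb F\,\big(D(x)\otimes D(-x)\big)=I_+\otimes\Pi_{x/\sqrt2}. \tag{8}
$$
To the noise $p$ we associate the bounded self-adjoint operator
$$
\sigma_p:=2^m\int\Pi_{x/\sqrt2}\;p(dx).
$$
By Weyl–Wigner inversion, $\sigma_p$ determines $p$. Moreover, $\sigma_p$ equals a given state $\sigma$ exactly when $p$ has density $\operatorname{Tr}[\sigma\Pi_{x/\sqrt2}]$.

For finite families $\psi_i,\phi_i$, put
$$
\Psi=\sum_i|i\rangle\otimes\psi_i,\qquad
\Phi=\sum_i|i\rangle\otimes\phi_i,\qquad
\Xi=\sum_i\psi_i\otimes\phi_i .
$$
Let $\Gamma$ denote transposition of the reference system. Taking matrix elements of (8) and integrating gives
$$
\big\langle\Phi\big|\big[(\mathrm{id}\otimes\mathcal N_p)(|\Psi\rangle\langle\Psi|)\big]^\Gamma\big|\Phi\big\rangle
=2^{-m}\langle\Xi|I_+\otimes\sigma_p|\Xi\rangle. \tag{9}
$$

**Proof of Theorem 1.** *(a)* By (9), the channel is PPT exactly when $\sigma_p\ge0$. In that case $\sigma_p$ is a state, because
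$$
\operatorname{Tr}[\sigma_pz^N]=\Big(\frac2{1+z}\Big)^m\int e^{-\frac{1-z}{1+z}\frac{\|x\|^2}2}p(dx)\longrightarrow1
\qquad\text{as }z\uparrow1 .
$$

*(b)* Consider the channel that measures with $\psi$ and prepares $D(y)\phi$ on outcome $y$. By (4) and Plancherel's theorem, it multiplies characteristic functions by $\overline{\chi_\psi}\chi_\phi$. The same two facts give
$$
f(x)=|\langle\phi|D(x)|\psi\rangle|^2\quad\Longrightarrow\quad\widetilde f=\overline{\chi_\psi}\,\chi_\phi. \tag{10}
$$
Averaging over $(\psi,\phi)$ proves sufficiency.

Conversely, suppose that $\mathcal N_p$ breaks entanglement, so that $\sigma_p$ is a state. Send half of $\sum_{\mathbf n}z^{|\mathbf n|/2}|\mathbf n,\mathbf n\rangle$ through the channel, with $0<z<1$. Transpose the reference, and apply $z^{N/2}$ to the output. By (9), the result is proportional to
$$
z^{N_+}\otimes z^{N_-/2}\sigma_pz^{N_-/2}.
$$
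This operator is separable between the two original copies. After normalisation, its marginal on the $-$ modes tends to $\sigma_p$ in trace norm as $z\uparrow1$.

We now take a limit of these separable states. Write each as an average of pure products $\psi\otimes\phi$ [22]. In each product, apply a common displacement to $\psi$ and $\phi$ so that every quadrature of $\psi$ has median zero. This does not change the marginal on the $-$ modes.

If $X_1,X_2$ are independent real variables and $X_1$ has median zero, then
$$
\Pr(|X_2|>t)\le2\Pr(|X_2-X_1|>t),\qquad
\Pr(|X_1|>2t)\le3\Pr(|X_2-X_1|>t).
$$
Averaging these inequalities shows that, along a sequence $z\uparrow1$, all quadrature distributions of the centred states are uniformly tight.

The product of the projections onto a position box and a momentum box is compact. By the gentle measurement lemma, the sequence is therefore relatively compact in trace norm. A limit point is a separable state $\mathbb E|\psi\otimes\phi\rangle\langle\psi\otimes\phi|$ with marginal $\sigma_p$. By (8), the density of $p$ is $\mathbb E|\langle\phi|D(x)|\psi\rangle|^2$.

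*(c)* By (10), a shadow channel has density $\mathbb E|\chi_\psi|^2$, which is self-dual. Conversely, let the continuous density in (b) be self-dual. Then
$$
\mathbb E|\langle\phi|\psi\rangle|^2=f(0)=\widetilde f(0)=1 .
$$
Thus $\phi=\psi$ up to a phase almost surely, and the channel is a shadow channel.

*(d)* The identity
$$
24L_4(t)=(t^2-8t+2)^2+4(t-8)^2-236
$$
gives $L_4>-10$, so $f_\varepsilon>0$. The function $L_n(\|x\|^2)e^{-\|x\|^2/2}$ is a Fourier eigenfunction with eigenvalue $(-1)^n$. Hence $f_\varepsilon$ is self-dual, and its integral is $f_\varepsilon(0)=1$. It corresponds to the state
$$
\sigma_p=(1-\varepsilon)|0\rangle\langle0|+\varepsilon|4\rangle\langle4|,
$$
so the channel is PPT.

Suppose that it breaks entanglement. By (c), $\sigma_p$ is an average of the $-$ marginals of states $\psi\otimes\psi$. If $F$ is the Bargmann function of $\psi$, then that of $\psi\otimes\psi$ is
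$$
F\Big(\frac{\zeta-w}{\sqrt2}\Big)F\Big(\frac{\zeta+w}{\sqrt2}\Big),
$$
where $w$ is the variable of the $-$ mode. The coefficient of $w^2$ is $\frac12(FF''-F'^2)(\zeta/\sqrt2)$. Since $\langle2|\sigma_p|2\rangle=0$, this coefficient vanishes almost surely. Then $F$ is an exponential, and the product does not depend on $w$. This forces $\sigma_p=|0\rangle\langle0|$, a contradiction.

*(e)* Suppose that $Q_2=0$. By [18], the right-hand side of (9) is nonnegative whenever $\Xi$ has Schmidt rank at most two.

Let $e_z=e^{z\cdot a^\dagger}|0\rangle$ and $G(z,w)=\langle e_z|\sigma_p|e_w\rangle$. Each $|0\rangle_+\otimes e_z$ is a product of coherent states of the two copies. Taking combinations of two such vectors gives
$$
|G(z,w)|^2\le G(z,z)\,G(w,w).
$$
Write $f=g\,f_{\rm het}$, and let $y$ be the phase-space point of $e_z$, so that $\|y\|^2=2|z|^2$. Completing the square,
$$
G(z,z)=2^m\int g(x)\,e^{-\|x-y/\sqrt2\|^2}\,\mathrm dx=o(|z|^2).
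$$
Thus $G(z,\cdot)$ is entire and $o(|w|)$, and so it is constant. By Hermitian symmetry, $G$ is constant. Hence $\sigma_p$ is a multiple of the vacuum projector, and $f=f_{\rm het}$. ∎

**Remark 7.** In (e), $o$ cannot be replaced by $O$. By (b), the density $\|x\|^2e^{-\|x\|^2/2}/(2m)$ is entanglement breaking: take $\psi$ to be the vacuum and $\phi$ a single photon in a random mode.

## V. Entanglement distillation from confined noise

### A. A lattice test

Fix a noise density $f$, a symplectic lattice $\Lambda$ and a vector $s$. For $u\in\mathbb T$, define
$$
P(u):=\sum_{\lambda\in\Lambda}f(u+\lambda),\qquad
C_s(u):=\sum_{\lambda\in\Lambda}f(u+\lambda)\,e^{is^\intercal\Omega(u+\lambda)}.
$$

**Lemma 8.** *Let $w,\tau$ be measurable functions on $\mathbb T$ with $\tau>0$ and $0\le w\le\min(\tau,\tau^{-1})$. Set*
$$
\alpha:=\int_{\mathbb T}wP\,\mathrm du,\qquad
\beta:=\int_{\mathbb T}w\Big(|C_s(u)|-\frac\tau2P(u+s)-\frac1{2\tau}P(u-s)\Big)\mathrm du .
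$$
*If $\beta>0$, then $Q_2(\mathcal N_p)\ge c_0\,\beta^{15}/\alpha^{14}$, where $c_0>0$ is universal.*

**Proof.** Alice prepares $(|0\rangle\psi+|1\rangle D(s)\psi)/\sqrt2$ and sends the modes. Bob applies the isometry $(|0\rangle\otimes I+|1\rangle\otimes D(-s))/\sqrt2$. By (4), when the noise equals $x$ they hold
$$
\tfrac12\Big[\big(|00\rangle+e^{is^\intercal\Omega x}|11\rangle\big)D(x)\psi
+|01\rangle D(-s)D(x)\psi+|10\rangle D(x)D(s)\psi\Big].
$$
Bob measures the syndrome $u$, announces it, and discards the modes.

Put $g=|Z\psi|^2$. By (5), the unnormalised two-qubit state at outcome $u$ has the following entries:

- the $00$ and $11$ populations are both $\frac14(P*g)(u)$;
- the $01$ population is $\frac14(P*g)(u+s)$;
- the $10$ population is $\frac14(P*g)(u-s)$;
- the coherence between $11$ and $00$ is $\frac14(C_s*g)(u)$.

Since $Z$ is onto, we can let $g$ run through an approximate identity. The convolutions then converge in $L^1(\mathbb T)$.

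Next, the parties apply the local filter
$$
\sqrt w\;\operatorname{diag}(1,\tau^{-1/2})\otimes\operatorname{diag}(1,\tau^{1/2}),
$$
which is admissible by the bound on $w$. They correct the phase of $C_s(u)$ and forget $u$. Write
$$
\alpha':=\int w\big(\tau P(u+s)+\tau^{-1}P(u-s)\big)\mathrm du .
$$
In the limit, the success probability is $(2\alpha+\alpha')/4\ge\alpha/2$, and the Bell fidelity upon success is
$$
\frac{\alpha+\int w|C_s|}{2\alpha+\alpha'}=\frac12+\frac\beta{2\alpha+\alpha'}\ge\frac12+\frac\beta{4\alpha}.
$$
The last step uses $\alpha'<2\int w|C_s|\le2\alpha$. Lemma 5 and teleportation complete the proof. ∎

**Remark 9.** Zero capacity forces $|C_s(u)|^2\le P(u+s)P(u-s)$ almost everywhere. For a self-dual Schwartz density, Poisson summation gives $C_s(0)=P(s)=P(-s)$. The self-duality found in [1] thus places such shadow channels exactly on the boundary of this test, for every $\Lambda$ and every $s$.

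### B. Noise in a ball

The idea is to post-select on a rare value of the noise, near which it is more concentrated than $f_{\rm het}$. An exponential tilt locates such a value.

**Proof of Theorem 2.** Keep only the first mode. After convolving $p$ with a density supported in the disc of radius $1/R$, and adjusting $A$, we may assume that $p$ has a density. Let $\epsilon=p(\|x\|>R)$, and let $\mathbb E'$ denote expectation under $p$ conditioned on $\|x\|\le R$.

*Step 1: the tilt.* Put $\eta=1/R$, $v=1-\eta$ and $\kappa(b)=\ln\mathbb E'e^{b\cdot x}$. Since $\kappa(b)\le R\|b\|$, the function $\kappa(b)-v\|b\|^2/2$ has a global maximum. After a rotation, it is attained at $(a,0)$ with $a\ge0$.

Let $\mathbb E_a$ denote expectation under the conditioned law tilted by $e^{aq}$. The gradient vanishes at the maximum, so the tilted mean is $(q_0,0)$ with $q_0=va$. In particular, $q_0\le R$ and $a\le2R$.

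Write $z=q-q_0$. Comparing the maximum with the value at $(a+b_1,b_2)$ gives
$$
\mathbb E_a\,e^{b_1z+b_2k}\le e^{v(b_1^2+b_2^2)/2}\qquad\text{for all }b_1,b_2. \tag{11}
$$
Comparing it with the value at the origin gives
$$
J:=\mathbb E'e^{az}\ge e^{-va^2/2}\ge e^{-R^2/(2v)}\ge e^{-R^2/2-R}. \tag{12}
$$

*Step 2: the test.* Set
$$
t=\sqrt\eta,\qquad Y=\sqrt{2\ln(8/\eta^2)},\qquad w_0=e^{-aY-at-tY}.
$$
Apply Lemma 8 with $s=(t,0)$ and $\Lambda=H\mathbb Z\times(2\pi/H)\mathbb Z$, where $H>2(R+Y+1)$. The weights depend only on the first coordinate $y\in[-H/2,H/2)$:
$$
w(y)=w_0\,e^{a(y-q_0)}\mathbf 1_{|y-q_0|\le Y},\qquad
\tau(y)=e^{at+t(y-q_0)}.
$$
They satisfy $w\le\min(\tau,\tau^{-1})$. Using $|C_s|\ge\operatorname{Re}C_s$ and unfolding the lattice sums, we get $\beta\ge\int h\,dp$, where
$$
h(q,k):=w(q)\cos(tk)-\tfrac12(w\tau)(q-t)-\tfrac12(w/\tau)(q+t).
$$
Here the weights are extended periodically, and $|h|\le2$. We estimate
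$$
\begin{aligned}
\frac{\mathbb E'h}{w_0J}
&\overset{\rm(i)}\ge\mathbb E_a\Big[\mathbf 1_{|z|\le Y}\cos(tk)-e^{-t^2}\cosh(tz)\Big]\\
&\overset{\rm(ii)}\ge1-\frac{vt^2}2-2e^{-Y^2/2}-e^{-(1-v/2)t^2}\\
&\overset{\rm(iii)}\ge\eta t^2-\frac{t^4}2-\frac{\eta^2}4=\frac{\eta^2}4 .
\end{aligned}
$$
In (i) we dropped the indicators from the two negative terms. In (ii) we used (11) to bound the second moment of $k$, the tail of $z$, and the hyperbolic cosine. In (iii) we used $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

*Step 3: the rate.* By (12) and the choice of parameters,
$$
w_0J\ge e^{-R^2/2-O(R\sqrt{\ln R})}.
$$
For $A$ large, the hypothesis therefore gives $\epsilon\le w_0J\eta^2/32$. It follows that
$$
\beta\ge(1-\epsilon)\,\mathbb E'h-2\epsilon\ge w_0J\eta^2/16,\qquad
\alpha\le w_0J+\epsilon\le2w_0J .
$$
Lemma 8 yields $Q_2\ge c\,R^{-30}w_0J$ for a universal $c>0$. This proves the lower bound.

*The converse.* We use the max-relative entropy argument of [23]. Let $\epsilon_R$ be the mass of $f_{\rm het}$ outside the ball, and let $p_R$ be the conditioned noise. The heterodyne shadow channel minus $(1-\epsilon_R)\mathcal N_{p_R}$ is completely positive.

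The output of any protocol using $\mathcal N_{p_R}$ $n$ times is therefore at most $(1-\epsilon_R)^{-n}$ times a separable state. Its fidelity with a maximally entangled state of rank $d$ is at most $(1-\epsilon_R)^{-n}/d$. Hence $Q_2\le-\log_2(1-\epsilon_R)$. Evaluating the chi-squared tail $\epsilon_R$ gives (2). ∎

### C. Noise in a set of finite volume

Tilting gives no control over an unbounded set. Instead, we choose a lattice for which most syndromes are very unlikely. Bit flips then become rare, while Lemma 6 prevents the coherence from being too small.

**Proof of Theorem 3.** Enlarge $K$ to an open set of volume at most $2V$, and convolve $p$ with a sufficiently narrow density. After adjusting $A$, we may assume that $p$ has a density $f$. Fix the universal constants
$$
r_0=\max(40,8A_1),\qquad\delta=\frac1{288\,r_0}.
$$

*Step 1: choice of a level.* Let $\nu$ be the image, under $-\ln f$, of the volume measure on $K\cap\{f>0\}$. Its total mass is at most $V$. By the Hardy–Littlewood weak-type inequality, the points $t$ for which $\nu([t-r,t+r])>\delta r$ for some $r>0$ form a set of length at most $6V/\delta$. Hence there is $t_0\in[7V/\delta,14V/\delta]$ such that
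$$
\nu([t_0-r,t_0+r])\le\delta r\qquad\text{for all }r>0 .
$$
Put $\vartheta=e^{-t_0}$ and $K_0=K\cap\{f>\vartheta\}$. Then
$$
|K_0\cap\{f\le\vartheta e^r\}|\le\delta r,\qquad
\int_{K_0^c}f\le2\delta\vartheta. \tag{13}
$$
For the second bound, the part inside $K$ equals $\vartheta\int_0^\infty e^{-r}\nu([t_0,t_0+r])\,dr\le\delta\vartheta$. The part outside $K$ is at most $e^{-AV}\le\delta\vartheta$ when $A$ is large.

Given a lattice, let $P_0$ and $P_1$ be the periodisations of $f\mathbf 1_{K_0}$ and $f\mathbf 1_{K_0^c}$. Let $n(u)$ be the number of points of $K_0$ in $u+\Lambda$.

*Step 2: choice of a lattice.* We claim that there are a lattice $\Lambda$, a number $r\in[r_0,2t_0]$ and a set $U\subset\mathbb T$ with the following properties. With $B:=\{P>\vartheta e^{2r}\}$,
$$
|B|\le\tfrac16,\qquad\int_UP_0\ge\vartheta, \tag{14}
$$
and, at every point of $U$,
$$
P_0\ge\vartheta e^{3r},\qquad P_1\le e^{-2r}P_0,\qquad n\le r^2,\qquad A_1n|B|\le r/8. \tag{15}
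$$

*Case 1: $|K_0|<1/10$.* By (6), some lattice satisfies
$$
\int_{K_0}f(x)\,\#\{\lambda\ne0:x+\lambda\in K_0\}\,\mathrm dx\le\tfrac1{10}.
$$
Take $r=r_0$, so that $\vartheta e^{3r}\le1$, and set
$$
U=\{n=1,\ P_0\ge1,\ P_1\le e^{-2r}P_0\}.
$$
We have $\int P_0\ge9/10$. The failure of each of the three conditions removes at most $1/10$ of this integral, so $\int_UP_0\ge1/2$. Moreover, $B\subset\{n\ge1\}\cup\{P_1>\vartheta\}$, so $|B|\le1/10+2\delta$. This gives (14) and (15).

*Case 2: $|K_0|\ge1/10$.* Call $|\{n\ge1\}|$ the *coverage* of the lattice. By (6), some lattice has $\int n^2\le|K_0|+|K_0|^2$. Since $\int n=|K_0|$, the Cauchy–Schwarz inequality shows that its coverage is at least $1/11$.

For $\Lambda=S\sqrt{2\pi}\,\mathbb Z^{2m}$, the coverage is the measure of the image of $S^{-1}K_0$ in the standard torus. It is continuous in $S$, because the projection does not increase measure and $S\mapsto\mathbf 1_{S^{-1}K_0}$ is continuous in $L^1$.

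The coverage also tends to zero when $S^{-1}$ squeezes one quadrature indefinitely. Indeed, any bounded part of $K_0$ is then mapped into a thin slab, and the remainder has small volume. Since the symplectic group is connected, we can choose a lattice with coverage exactly $1/12$.

Let $M(u)$ be the largest value of $f\mathbf 1_{K_0}$ on $u+\Lambda$, and put $\varphi(r)=|\{M>\vartheta e^r\}|$. By (13) and Markov's inequality,
$$
\tfrac1{12}-\delta r\le\varphi(r)\le\min\big(\tfrac1{12},\,e^{t_0-r}\big). \tag{16}
$$
Set $r_j=3^jr_0$. Let $j\ge0$ be the first index for which $\varphi(r_{j+2})\le\varphi(r_{j+1})/2$. Such an index exists by the exponential decay in (16).

By (16), $\varphi(r_1)\ge1/24\ge\varphi(r_0)/2$. Hence $\varphi(r_{i+1})\ge\varphi(r_i)/2$ for all $i\le j$. Taking $r=r_j$ and abbreviating $\varphi=\varphi(r)$, we obtain
$$
\varphi\ge2^{-j}/24\ge1/r .
$$
Together with (16), this gives $r-\ln r\le t_0$, and so $r\le2t_0$.

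The set $U_0=\{\vartheta e^{3r}<M\le\vartheta e^{9r}\}$ has measure
$$
\varphi(r_{j+1})-\varphi(r_{j+2})\ge\varphi/4,
$$
and $\int_{U_0}n\le9\delta r$ by (13). Define
$$
U=U_0\cap\{n\le144\,\delta r/\varphi\}\cap\{P_1\le\vartheta e^r\}.
$$
By Markov's inequality, each of the two restrictions removes measure at most $\varphi/16$. Thus $|U|\ge\varphi/8$, and
$$
\int_UP_0\ge\vartheta e^{3r}/(8r)\ge\vartheta .
$$

It remains to bound $B$. By (13), the integral of $P$ over $\{M\le\vartheta e^r\}$ is at most $\delta r\vartheta e^r+2\delta\vartheta$. Therefore
$$
|B|\le\varphi+\delta\big(re^{-r}+2e^{-2r}\big)\le2\varphi\le\tfrac16 .
$$
On $U$ we have $n\le144\,\delta r^2\le r^2$ and $A_1n|B|\le288\,A_1\delta r\le r/8$. This proves the claim in Case 2.

*Step 3: choice of the shift.* Fix $u\in U$, and consider
$$
g_u(s):=\sum_{\lambda\in\Lambda}(f\mathbf 1_{K_0})(u+\lambda)\,e^{is^\intercal\Omega\lambda}.
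$$
This is a trigonometric polynomial on $\mathbb T$ with $n(u)$ terms. It satisfies
$$
|g_u|\le P_0(u),\qquad\int|g_u|^2\ge\frac{P_0(u)^2}{n(u)},\qquad|C_s(u)|\ge|g_u(s)|-P_1(u).
$$
The set $B_u=(B-u)\cup(u-B)$ has measure at most $2|B|\le1/3$. Lemma 6 and (15) give
$$
\int_{B_u^c}|g_u|\,\mathrm ds
\ge\frac1{P_0(u)}\int_{B_u^c}|g_u|^2\,\mathrm ds
\ge\frac{e^{-r/4}}{2r^2}P_0(u)
\ge e^{-r/2}P_0(u).
$$
For $s\notin B_u$, we also have $P(u\pm s)\le\vartheta e^{2r}\le e^{-r}P_0(u)$.

Apply Lemma 8 with $\tau=1$ and $w(u)=\mathbf 1[u\in U,\ s\notin B_u]$. Averaging over $s\in\mathbb T$,
$$
\int\beta\,\mathrm ds\ge\big(e^{-r/2}-e^{-2r}-e^{-r}\big)\int_UP_0\ge e^{-r}\vartheta\ge e^{-3t_0}.
$$
Some $s$ therefore has $\beta\ge e^{-3t_0}$. Since $\alpha\le1$, we conclude that
$$
Q_2\ge c_0e^{-45t_0}\ge c_0e^{-630V/\delta},
$$
which is at least $e^{-AV}$ for a universal $A$. ∎

## VI. A code for all bounded displacements

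We store the qubit in two pulses that are too far apart to be confused. A momentum kick $k$ then adds only a relative phase, equal to $k$ times their separation. We choose the separation at random so that the average phase factor is the same nonzero number for every $|k|\le R$. The following identity makes this possible.

**Lemma 10.** *For $j\in\mathbb Z$, let*
$$
\ell_j=\sqrt{\ell^2+(j\pi/R)^2},\qquad\pi_j=\frac{\ell\tanh(R\ell)}{R\,\ell_j^2}.
$$
*Then $(\pi_j)$ is a probability distribution, and*
$$
\sum_{j\in\mathbb Z}\pi_j(-1)^j\cos(k\ell_j)=\frac1{\cosh(R\ell)}\qquad\text{for all }|k|\le R .
$$

**Proof.** The partial fraction expansion of $\coth$ gives $\sum_j\ell_j^{-2}=(R/\ell)\coth(R\ell)$. This is the first claim.

For the second, let $h(z)=\omega\sin(R\omega)$ with $\omega^2=z^2-\ell^2$. This is an entire function of $z$. On the circles $|z|=(J+\frac12)\pi/R$, with $J$ a large integer, we have $\omega=z+O(1/|z|)$ and $|\sin R\omega|\ge c\,e^{R|\operatorname{Im}z|}$. Hence $\cos(kz)/(z\,h(z))=O(|z|^{-2})$ on these circles, and its residues sum to zero.

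The residues are as follows:

- at $0$, the residue is $-1/(\ell\sinh R\ell)$;
- at each of $\pm\ell$, it is $\cos(k\ell)/(2R\ell^2)$;
- at each of $\pm\ell_j$ with $j\ge1$, it is $(-1)^j\cos(k\ell_j)/(R\ell_j^2)$.

Summing, and multiplying by $\ell\tanh(R\ell)$, gives the identity. ∎

**Proof of Theorem 4.** Write $T_b=D(b,0)$ and $\mathcal I=(-\ell/2,\ell/2)$. Fix a unit vector $g$ supported in $\{|y|<\ell/2-R\}$. Then $D(x)g$ is supported in $\mathcal I$ for every $x\in[-R,R]^2$.

For each label $(j,\pm)$, let $L=\pm\ell_j$, and choose an offset $b$ so that all the intervals $b+\mathcal I$ and $b+L+\mathcal I$ are pairwise disjoint. This is possible because $|L|\ge\ell$ and there are only countably many labels.

The encoder draws $(j,\pm)$ with probability $\pi_j/2$ and applies the isometry
$$
|0\rangle\mapsto T_b\,g,\qquad|1\rangle\mapsto(-1)^j\,T_{b+L}\,g .
$$
For each label, the decoder has the operator
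$$
\psi\mapsto|0\rangle\otimes\mathbf 1_{\mathcal I}T_{-b}\psi+|1\rangle\otimes\mathbf 1_{\mathcal I}T_{-b-L}\psi,
$$
after which it discards the mode. These operators have orthogonal supports, and we complete them arbitrarily to a channel.

After a displacement $x=(q,k)$ in the square, only the operator with the encoder's label acts nontrivially. By (4), the qubit undergoes $\operatorname{diag}(1,(-1)^je^{iLk})$, up to a global phase, and it is decoupled from the mode. Averaging over the label multiplies its off-diagonal entries by $\gamma$, by Lemma 10. This proves (3).

Applied to each of $n$ modes, the construction turns every displacement in $[-R,R]^{2n}$ into the same memoryless dephasing channel. That channel has quantum capacity [24]
$$
1-h_2\Big(\frac{1+\gamma}2\Big)\ge\frac{\gamma^2}{2\ln2},
$$
where $h_2$ is the binary entropy. For $\ell$ close enough to $2R$, this exceeds $\frac12e^{-4R^2}$. Concatenating with codes for the dephasing channel completes the proof. ∎

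## VII. Examples and open questions

### A. Uniform noise on a disc

Let $p$ be uniform on the disc of radius $R\ge1$. Use the code of Section VI with a single separation $L>2R$. The resulting dephasing channel has coherence $2J_1(RL)/(RL)$, where $J_1$ is the Bessel function. Choosing $RL$ at the first extremum of $J_1$ beyond $2R^2$ gives $Q\ge cR^{-6}$.

Uniform noise is thus far from the worst case. It leaves a polynomially small capacity, whereas the truncated heterodyne noise, which has much smaller variance, leaves an exponentially small one.

### B. Three behaviours near the heterodyne shadow

The density $f_{\rm het}$ is a limit in $L^1$ of noises of three kinds:

- slightly wider Gaussians, which break entanglement;
- the densities $f_\varepsilon$ of Theorem 1(d), which can preserve entanglement but have $Q_2=0$;
- truncations of $f_{\rm het}$ to large discs, which have $Q>0$ by Theorem 4.

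In particular, classical phase-insensitive noise on a single mode can produce bound entanglement.

### C. What remains open

We have not determined the best constant in Theorem 3 or the exact exponent of the worst unassisted capacity. For $m\ge2$, balls suggest that $V$ in the exponent of Theorem 3 could be replaced by $V^{1/m}$, with a constant depending on $m$. We also do not know whether every noise of finite volume has $Q>0$. Finally, the code of Theorem 4 has infinite mean energy, and we have not studied energy-constrained rates.

## Appendix A. Proof of Lemma 5

Twirl the state into Werner form with fidelity $F$. One recurrence step [19] consumes two copies and succeeds with probability $(8F^2-4F+5)/9\ge5/9$. The new fidelity $F'$ satisfies
$$
F'-\tfrac12=\big(F-\tfrac12\big)\frac{6F+3}{8F^2-4F+5}.
$$
The last factor is at least $1.09$ for $1/2\le F\le0.85$. For $F\ge0.85$, hashing gives a rate of at least $1-h_2(0.85)-0.15\log_23>1/7$.

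If $\epsilon<0.35$, at most $1+\ln(0.35/\epsilon)/\ln1.09$ steps are needed, and each keeps a fraction at least $5/18$ of the pairs. Since $\ln(18/5)/\ln1.09<15$, the overall rate is at least $\frac17\cdot\frac5{18}\,\epsilon^{15}\ge\epsilon^{15}/28$. ∎

## Appendix B. Proof of Lemma 6

Identify the torus with $\mathbb R^d/\mathbb Z^d$. Choose $h\in\mathbb Z^d$ whose scalar products with the frequencies of $g$ are distinct. On every circle $\theta\mapsto s+\theta h$, the function $g$ has at most $n$ terms, and the mean of $|g|^2$ equals $\int|g|^2$.

The proportion of this circle that lies in $B$ has average $|B|$ over $s$. It is therefore at most $2|B|\le2/3$ for at least half of the points $s$. Applying (7) on these circles and averaging over $s$ proves the lemma with $A_1=4A_0$. ∎
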